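# Proportionality and the Limits of Sequential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approval-based elections of a committee of size $k$, the Method of Equal Shares satisfies extended justified representation (EJR) and approximates the core within a factor of $O(\log k)$ (Peters and Skowron, 2020). We show that no rule of its kind is asymptotically better. Call a deterministic rule *sequential* if it elects candidates one at a time, and deleting candidates who have not yet been elected does not change the choices made so far. Such a rule may know $k$ and may use unlimited computation.

We prove that, for all large $k$, every sequential rule satisfying EJR has an instance in which a coalition can use its proportional share of the seats to multiply the utility of each of its members by $\Omega(\log k)$. In particular, no sequential rule satisfies the core. Both assumptions are needed for the logarithmic bound. Proportional Approval Voting satisfies EJR and is known to achieve factor 2, and we show that Phragmén's rule, which is sequential, achieves factor 3.

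## 1 Introduction

Since the nineteenth century, many proportional election methods have filled seats one by one. They find the candidate with the strongest claim, declare her elected, reduce the influence of her supporters, and repeat. Such a count is easy to publish and to check, and it never takes a seat back.

The Method of Equal Shares of Peters and Skowron (2020) showed how much a count of this form can achieve. It satisfies *extended justified representation* (EJR), which protects every group of voters who agree on enough candidates. It offers less protection to coalitions whose members disagree, which are the concern of the *core*. Peters and Skowron proved that it approximates the core within a factor of $O(\log k)$, and that the exponent of the logarithm cannot be lowered for this rule. For Proportional Approval Voting (PAV), which optimizes over whole committees, they obtained a factor of 2. Becker, Greger and Peters (2026) have since proved that the exact core is always non-empty and can be reached by swapping candidates.

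One might hope that a better way of sharing costs, or of choosing the next candidate, would remove the logarithm from Equal Shares. We show that it would not. The logarithm is the price of guaranteeing EJR without reconsidering earlier decisions.

### An example

There are four voters and $k=4$ seats, so under EJR any two voters with two common candidates may demand that one of them gets two representatives. There are eight candidates.

| candidates | $a$ | $b$ | $c_1,c_2$ | $d_1,d_2$ | $e_1,e_2$ |
|---|---|---|---|---|---|
| approved by | 1 | 2 | 1, 3 | 3, 4 | 2, 4 |

The committee $\{a,b,d_1,d_2\}$ satisfies EJR. Still, a sequential EJR rule cannot begin with $a$ and $b$. Suppose it does, and delete the twin of its third choice. This leaves the first three choices unchanged.

If the third choice is $d_1$, then the pairs $\{1,3\}$ and $\{2,4\}$ both still have a claim. If it is $c_1$, then $\{3,4\}$ and $\{2,4\}$ both do. In either case the last seat cannot meet both claims, and the other cases are symmetric.

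It helps to think in terms of money. Each voter has one dollar and each seat costs one dollar. Voter 1 has spent her dollar on $a$, but as a member of the larger group $\{1,3\}$ she can be made to spend another half. A sequential EJR rule must guard against such overspending. We will show that this forces it to nearly exhaust the budgets of voters in large groups before it turns to small groups, and so to pass over candidates whom they could have bought together.

### Summary of our main results

Our main result (Theorem 2) is that, for large $k$, every sequential rule satisfying EJR misses the core by a factor of $\Omega(\log k)$. This remains true if we also allow an additive error of $k^{\gamma}$, for a small constant $\gamma>0$. Thus Equal Shares is optimal among these rules up to a constant factor. The proof makes no assumption that the rule uses budgets or voter weights.

We also show that Phragmén's rule satisfies the 3-core (Theorem 1). This bounds the entry that Peters and Skowron left open in their comparison of the three rules. As Table 1 shows, each of the three rules has two of the following properties: it is sequential, it satisfies EJR, and it approximates the core within a constant. No rule has all three.

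| | PAV | Phragmén | Equal Shares | any sequential EJR rule |
|---|---|---|---|---|
| sequential | | ✓ | ✓ | ✓ |
| EJR | ✓ | | ✓ | ✓ |
| core approximation | 2 | at most 3 (Theorem 1) | $\Theta(\log k)$ | $\Omega(\log k)$ (Theorem 2) |

*Table 1: Sequentiality, EJR and the core.*

## 2 The Model and Definitions of Rules

We write $[r]=\{1,\dots,r\}$, and $\log$ denotes the binary logarithm.

### 2.1 Elections and axioms

An *instance* consists of voters $N=[n]$, candidates $C$, approval sets $A_i\subseteq C$, and a committee size $k\le |C|$. We write $Q=n/k$ and $u_i(T)=|A_i\cap T|$. A *committee* is a set of at most $k$ candidates.

A committee $W$ satisfies *EJR* (Aziz et al., 2017) if for every integer $\ell\ge1$, every group of at least $\ell Q$ voters with at least $\ell$ commonly approved candidates contains a voter with $u_i(W)\ge \ell$.

The committee is in the *$\lambda$-core* (Peters and Skowron, 2020) if there are no non-empty $S\subseteq N$ and $T\subseteq C$ with $|T|\le |S|/Q$ such that
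$$u_i(T)>\max(\lambda\, u_i(W),1)\qquad\text{for all } i\in S.$$
The *core* is defined in the same way with the condition $u_i(T)>u_i(W)$. It implies EJR.

### 2.2 Election rules

**PAV** maximizes $\sum_i \bigl(1+\frac12+\dots+\frac1{u_i(W)}\bigr)$. It satisfies EJR (Aziz et al., 2017) and the 2-core (Peters and Skowron, 2020, Theorem 6).

**Phragmén's rule** pays every voter one dollar per unit of time. Whenever the approvers of an unelected candidate hold $Q$ dollars in total, it elects her and resets their balances to zero. It stops when $k$ candidates are elected or no approved candidate is left. It fails EJR (Brill et al., 2017).

**Equal Shares** gives every voter one dollar at the start. In each step it elects a candidate whose approvers can raise $Q$ dollars with the smallest maximum contribution, and charges them accordingly. It stops when no candidate is affordable. It satisfies the $O(\log k)$-core and EJR (Peters and Skowron, 2020, Theorems 7 and 8).

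### 2.3 Sequential rules

We consider rules that return the winning committee as a list $(w_1,\dots,w_r)$ with $r\le k$.

**Definition 1.** A rule is *sequential* if the following holds for every instance and every $t\le r$. If we delete any candidates other than $w_1,\dots,w_t$, keeping $N$, $k$ and at least $k$ candidates, then the new list still begins with $w_1,\dots,w_t$.

Suppose a rule always takes the best remaining candidate, according to a score that depends only on $N$, $k$, the candidate's approvers and the earlier winners. Suppose also that it breaks ties by a fixed order. Then it is sequential, because the best candidate stays best when others are deleted.

This covers Phragmén's rule, sequential PAV, and the Greedy Justified Candidate Rule of Brill and Peters (2023). It also covers Equal Shares, with or without a completion by Phragmén's rule. The definition relates only instances with the same $k$, so it does not require committee monotonicity.

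## 3 Withdrawing Candidates

In this section we turn the introductory example into a general tool. Fix $N$ and $k$ with $Q$ an integer, and fix a sequential rule that satisfies EJR.

The *type* of a candidate is her set of approvers. We play a game against the rule in which we maintain a *pool* of types. The pool always contains the empty type. The initial instance has $2k$ candidates of each type in the initial pool.

In each step we read the next entry of the rule's list on the current instance. We call this candidate, and also her type, a *pick*. We may then remove types from the pool, which deletes all of their unpicked candidates. By Definition 1, the earlier picks are unaffected. The game ends when the list has no next entry, and the picks then form the winning committee of the current instance.

There are at most $k$ picks, so every type in the pool always has at least $k$ unpicked candidates. We write $u_i$ for the number of picks so far that contain voter $i$.

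A *block of level $\ell$* is a set of exactly $\ell Q$ voters. It is *unsatisfied* if all its members have $u_i<\ell$. By EJR, the game cannot end while the pool contains an unsatisfied block.

**Definition 2.** A *plan* is a multiset $F$ of blocks from the pool such that every member $i$ of a level-$\ell$ block of $F$ has $u_i+\deg_F(i)\le \ell$. Here $\deg_F(i)$ is the number of blocks of $F$ that contain $i$.

**Lemma 1.** *If $F$ is a plan after $t$ picks, then $t+|F|\le k$.*

*Proof.* Continue the game as follows. Shrink the pool to the empty type and the types in $F$. Whenever a type in $F$ is picked, remove one copy of it from $F$. When no copy is left, remove the type from the pool. Then $F$ remains a plan, so each of its blocks is unsatisfied. Hence the game lasts for at least $|F|$ more picks. ∎

## 4 The Core

### 4.1 Phragmén's rule satisfies the 3-core

We first show that being sequential does not by itself prevent a constant approximation.

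**Theorem 1.** *Let $W$ be returned by Phragmén's rule. For all non-empty $S\subseteq N$ and all $T\subseteq C$ with $|T|\le |S|/Q$, some $i\in S$ has $u_i(T)\le 2u_i(W)+1$. In particular, $W$ is in the 3-core.*

*Proof.* If $|W|<k$, then $W$ contains all approved candidates and the claim is clear. Otherwise, let $\tau$ be the stopping time. The voters have spent $kQ=n$ dollars, so $\tau\ge1$. Let $\beta_i$ be the average balance of voter $i$ over $[0,\tau]$. The approvers of a candidate outside $W$ never hold more than $Q$ in total, and initially they hold less. So their values $\beta_i$ sum to less than $Q$.

Suppose that $u_i(T)\ge 2u_i(W)+2$ for all $i\in S$. Charge each $i\in S$ her actual payment for each candidate in $A_i\cap T\cap W$, and charge her $\beta_i$ for each candidate in $(A_i\cap T)\setminus W$. Since $T\not\subseteq W$, the total charge is less than $Q|T|\le|S|$.

Now fix $i\in S$ and let $u=u_i(W)$. The resets of her balance cut $[0,\tau]$ into $u+1$ intervals, some possibly of length zero. The first $u$ lengths are her payments, and the squares of all the lengths sum to $2\tau\beta_i$.

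Let $r$ be the number of intervals that are not payments for members of $T$, and let $y$ be their total length. By Cauchy–Schwarz, $(u+1)\beta_i\ge\tau/2$ and $r\beta_i\ge y^2/(2\tau)$. The voter approves $u+1-r$ candidates in $T\cap W$, and hence at least $u+1+r$ in $T\setminus W$. Her charge is therefore at least
$$\tau-y+\frac\tau2+\frac{y^2}{2\tau}=\tau+\frac{(\tau-y)^2}{2\tau}\ge 1 .$$
So the total charge is at least $|S|$, a contradiction. Finally, $2u+1\le\max(3u,1)$ for all integers $u\ge0$. ∎

The closest earlier result is due to Lin and Wang, as reported by Becker, Greger and Peters (2026). It gives Phragmén's rule a factor of 2 for the relaxation of the core that requires blocking coalitions to be larger. Skowron (2021) analyzed the rule for cohesive groups. Charging winners at their payments and losers at a personal price follows the payment certificates of Becker, Greger and Peters.

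### 4.2 No sequential EJR rule beats a logarithmic factor

**Theorem 2.** *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $k$. For every sequential rule satisfying EJR, there is an instance with committee size $k$ and winning committee $W$, a non-empty coalition $S$, and a set $T$ of $|S|/Q$ candidates such that*
$$u_i(T)>\gamma\log k\cdot u_i(W)+k^{\gamma}\qquad\text{for all } i\in S .$$
*In particular, the rule fails the $(\gamma\log k)$-core.*

Since the core implies EJR, we obtain the following.

**Corollary 1.** *No sequential rule satisfies the core.*

We begin with the idea of the proof. Each voter belongs to a level $\ell$ and is meant to spend her dollar on $\ell$ blocks of that level. The levels form $J=\Theta(\log k)$ ranges of geometrically decreasing scale. The final deviation will consist of *transversals*, which draw supporters from many ranges at once. We must keep the rule from electing many of them.

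We treat the ranges in $J$ phases, from the top down. If a transversal contains a voter from a later range, we move her up to a level of the current range, where one representative accounts for very little of her budget. A transversal then uses a whole seat but discharges at most half a seat's worth of EJR claims. By Lemma 1, this cannot happen often.

A level can take in such voters only while it is *young*. We keep it young for a while by repeatedly giving up half of its voters. The rule may try to outlast all levels of a range. But then we move voters from each level $\ell-1$ to level $\ell$, and they overspend as in the introductory example. The rule can afford this in only a few phases. In all others, it first nearly exhausts the budgets at some level, and voters of that level join the coalition.

#### The construction

**Parameters.** Let $J$ be a sufficiently large power of two, and put
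$$\Delta=8J,\qquad D=8\Delta,\qquad L=8^{2J},\qquad U=L^3,\qquad Q=4^DL^5,\qquad s=UJ\log J .$$
For $j\in[J]$ let $b_j=8^{2J-j}$. The *levels of phase $j$* are $I_j=\{b_j,\dots,2b_j\}$. All levels lie between $8^J$ and $L/4$.

For each level $\ell$ let $B_\ell=UQ\,\ell(\ell-1)$, and create a set $V_\ell$ of $4^DB_\ell Q$ voters. The committee size is $k=\sum_\ell 4^DB_\ell$, so that $n/k=Q$. We treat other values of $k$ at the end. We have
$$k\le 4^DUQL^3=2^{322J},\qquad B_\ell Q\ge kL^2,\qquad 10s+1\le 2^DU,\qquad (10s+1)LQ\le k. \tag{1}$$

**The state.** Each voter is *active*, a *guest* of some level, *settled*, or a member of one of the sets $S_1,\dots,S_J$. Initially all voters are active. We write $O_\ell$ for the set of active voters in $V_\ell$, with $O_\ell=\emptyset$ if $\ell$ is not a level. We also keep a multiset $F$ of *reserved* blocks, initially empty.

Each level has a *round* $d_\ell\in\{0,\dots,D\}$ and a *progress* $x_\ell$, both initially 0. The level is *young* if $d_\ell<D$, and *mature* otherwise. Put
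$$a_\ell=\ell-x_\ell,\qquad M_\ell=\begin{cases}2^{2D-d_\ell}B_\ell&\text{if $\ell$ is young,}\\ B_\ell&\text{if $\ell$ is mature.}\end{cases}$$
We will see that $O_\ell$ has about $M_\ell Q$ voters, whose average utility is about $x_\ell$.

**The pool.** The pool consists of three kinds of types.

- *Reserved blocks* are the blocks in $F$.
- *Open blocks* of level $\ell$ are the unsatisfied blocks of level $\ell$ whose members lie in $O_\ell$, with at most one exception, called the *outsider*. If $\ell$ is young, the outsider must be a guest of $\ell$ or an active voter of a lower level. If $\ell$ is mature, the outsider must lie in $O_{\ell-1}$.
- *Transversals* are the sets $X_1\cup\dots\cup X_J$ in which each $X_j$ consists of at most $\ell Q/4$ voters from $O_\ell\cup(S_j\cap V_\ell)$, for a single level $\ell\in I_j$.

**Settling voters.** Let $X\subseteq O_\ell$, and let $Y$ be a set of guests of $\ell$ and voters from $O_{\ell-1}$. Suppose all these voters have $u_i\le\ell$. To *settle $X$ with $Y$*, we reserve blocks of level $\ell$ while maintaining $u_i+\deg_F(i)\le\ell$.

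First, for each $i\in Y$, we reserve $\ell-u_i$ blocks, each consisting of $i$ and $\ell Q-1$ voters of $X$. Then we reserve blocks inside $X$ for as long as possible. All voters of $X\cup Y$ become settled. The procedure can be carried out whenever
$$\sum_{i\in X}(\ell-u_i)\ \ge\ \ell Q\Bigl(\ell+\sum_{i\in Y}(\ell-u_i)\Bigr). \tag{2}$$
Indeed, under (2) the voters of $X$ have at least $\ell^2Q$ free places throughout the first part, so at least $\ell Q$ of them have a free place.

Afterwards $u_i+\deg_F(i)=\ell$ for all voters of $X\cup Y$, except for fewer than $\ell Q$ voters of $X$. We call these *leftovers*.

**Responding to a pick.** The phases $1,\dots,J$ take place in this order. During phase $j$ we respond to each pick in four steps.

1. We distinguish three cases.
   - If the pick is a reserved block, we remove one copy of it from $F$.
   - If it is an open block of a level $\ell\in I_j$, we call it *regular* and increase $x_\ell$ by $\ell/M_\ell$. If $\ell$ is young, the outsider (if there is one) becomes or remains a guest of $\ell$. If $\ell$ is mature, she stays active.
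   - Any other pick is a *stray*. Its members who are active at levels of later phases become guests of an arbitrary young level in $I_j$.
2. For every level $\ell$, each voter of $O_\ell$ with $u_i=\ell+1$ becomes settled, with no reserved blocks.
3. If a young level $\ell$ has reached $x_\ell=(d_\ell+1)/8$, its round ends. Let $h$ be the value of $M_\ell Q$ for the next round. We choose $h$ voters of $O_\ell$ whose average utility exceeds that of $O_\ell$ by an amount in $[0,\ell/h]$. We settle the rest of $O_\ell$ with the guests of $\ell$, and increase $d_\ell$ by one.
4. If some level $\ell_j\in I_j$ has reached $a_{\ell_j}=\ell_j/J$, the phase *succeeds*. Otherwise, if no level of $I_j$ is young, it *fails*. In both cases we close the phase as described below.

Step 4 ensures that a young level is always available in Step 1. Since $8J$ divides $Q$, the thresholds in Steps 3 and 4 are hit exactly. So a level matures when $x_\ell=\Delta$, and we always have $a_\ell\ge\ell/J\ge18$. After Step 2, every active voter and every guest of a level $\ell$ has $u_i\le\ell$.

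**Closing phase $j$.** For each $\ell\in I_j\setminus\{b_j\}$, order $O_{\ell-1}$ by non-increasing utility. Let $P_\ell$ be the longest prefix with
$$\sum_{i\in P_\ell}(\ell-u_i)\le B_\ell(a_\ell-2)/\ell .$$
These voters will move up from level $\ell-1$ to level $\ell$. Put $P_{b_j}=P_{2b_j+1}=\emptyset$.

If the phase has succeeded, let $S_j$ consist of $sQ$ voters of highest utility in $O_{\ell_j}\setminus P_{\ell_j+1}$. Otherwise $S_j$ stays empty. Then, simultaneously for all $\ell\in I_j$, settle $O_\ell\setminus(P_{\ell+1}\cup S_j)$ with $P_\ell$ and the guests of $\ell$. No level of the phase has active voters or guests afterwards.

Once phase $J$ is closed, we keep removing picked blocks from $F$. All other picks count as strays and need no response.

**The strategy is legal.** The sets $O_\ell$ only shrink, and $S_j$ is taken from $O_{\ell_j}$. A new guest of $\ell$ was previously active at a lower level, at a time when $\ell$ was young. Every newly reserved block was open before. Hence the pool only shrinks.

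A settled voter occurs in no type of the pool other than her reserved blocks. Thus $u_i+\deg_F(i)$ stays constant once she is settled, and $F$ is always a plan.

The next lemma says that the populations are large enough for all steps to be possible. Its proof is in the appendix.

**Lemma 2.** *As long as there have been at most $10s+1$ strays, the following hold for every level $\ell$ whose phase has not been closed.*

*(a) $M_\ell Q-2k\le|O_\ell|\le M_\ell Q$. In particular, $|O_\ell|\ge kL^2/2$.*

*(b) The average utility in $O_\ell$ differs from $x_\ell$ by at most 1.*

*(c) Step 3 can be carried out when it is due. After any response, or in Step 4, the phase of $\ell$ can be closed, whether or not this is due.*

*(d) There is an open block of level $\ell$.*

#### Counting the money

**Lemma 3.** *After each response, the number $z$ of strays and the number $\varphi$ of failed phases satisfy $z+2UJ\varphi\le10s$.*

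*Proof.* By induction on the number $t$ of picks, we have $z\le10s+1$, so Lemma 2 applies. As a thought experiment, close all phases that are not yet closed, counting them neither as successes nor as failures. The resulting multiset $F$ is a plan for the current pool, so $t+|F|\le k$ by Lemma 1.

We assign payments as follows. For every regular pick, reserved pick, or block of $F$, each member pays $1/\ell$, where $\ell$ is the level of the block. Each of these collects exactly $Q$.

For a stray picked during phase $j$, each member who is active at a level $\ell\in I_j$ pays $1/\ell$. Each member who becomes a guest of a level $\ell'\in I_j$ pays $1/\ell'$. There are no other payments. Members of the first kind occur only in transversals and pay at most $Q/4$ in total. There are at most $b_jQ/4$ members of the second kind: a block of a later phase has at most $2b_{j+1}Q=b_jQ/4$ members, and a transversal has at most $\sum_{j'>j}b_{j'}Q/2\le b_jQ/4$ members in later phases. So they too pay at most $Q/4$.

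Thus a stray collects at most $Q/2$. Let $e_i$ be the total payment of voter $i$ minus one. Then
$$\sum_{i\in N}e_i\le Q\,(t+|F|-z/2)-n\le-zQ/2. \tag{3}$$

We now bound this sum from below. While a voter $i\in V_\ell$ remains active, she pays $1/\ell$ for each pick that contains her, with one exception. As the outsider at the mature level $\ell+1$, she pays $1/(\ell+1)$, which is a *discount* of $1/(\ell(\ell+1))$. Let $\tilde e_i$ be $e_i$ plus her discounts. From here on, utilities and the quantities attached to a level are taken at the moment its phase is closed. There are four kinds of voters.

- *Leftovers* have $\tilde e_i\ge-1$. There are at most $(D+1)L$ settlements, and hence at most $(D+1)L^2Q\le UQ$ leftovers.
- A voter in $S_j$ has $\tilde e_i=-(\ell_j-u_i)/\ell_j$. We have $|P_{\ell_j+1}|\le k$, since each member of this set contributes at least 1 to its defining sum. So by Lemma 2, the average of $\ell_j-u_i$ over $S_j$ is at most
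$$\frac{|O_{\ell_j}|\,(\ell_j/J+1)}{|O_{\ell_j}|-k}\le \frac{2\ell_j}{J}.$$
Thus $S_j$ contributes at least $-2sQ/J=-2UQ\log J$.
- A voter in $P_\ell$ has
$$\tilde e_i=\frac{u_i}{\ell-1}+\frac{\ell-u_i}{\ell}-1=\frac{u_i}{\ell(\ell-1)} .$$
- Every other voter has $\tilde e_i\ge0$. To see this, let $\ell'$ be the level of which she became a guest, or her own level if she never did. She makes at least $\ell'$ payments, each of at least $1/\ell'$ before discounts.

It remains to compare the overspending of $P_\ell$ with the discounts. Let $y_\ell$ be the number of discounts given in picks of level $\ell$, so $y_{b_j}=0$. Let $\delta_\ell=1$ if $\ell$ is mature and $\delta_\ell=0$ otherwise. Each regular pick of a mature level adds $\ell/B_\ell$ to its progress, so
$$y_\ell\le B_\ell(x_\ell-\delta_\ell\Delta)/\ell .$$

Fix $\ell\in I_j\setminus\{b_j\}$ and put $g=\sum_{i\in P_\ell}(\ell-u_i)$. Every voter of $O_{\ell-1}$ has $1\le\ell-u_i\le\ell$, and $|O_{\ell-1}|>k\ge B_\ell$. So $P_\ell$ is a proper prefix, and $g$ is within $\ell$ of its upper bound. Since $B_\ell\ge\ell^2$, this gives
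$$B_\ell(a_\ell-3)/\ell\le g\le B_\ell a_\ell/\ell .$$
By the choice of $P_\ell$ and Lemma 2(b), the average of $\ell-u_i$ over $P_\ell$ is at most $\ell-x_{\ell-1}+1=a_{\ell-1}+2$. Hence $|P_\ell|\ge g/(a_{\ell-1}+2)$. Using $\sum_{i\in P_\ell}u_i=\ell|P_\ell|-g$ and $a_\ell+x_\ell=\ell$, we obtain
$$\frac{\sum_{i\in P_\ell}u_i-y_\ell}{\ell(\ell-1)}\ \ge\ UQ\left(\frac{a_\ell-3}{a_{\ell-1}+2}-1+\frac{\delta_\ell\Delta}{\ell}\right). \tag{4}$$

Write $b=b_j$, and let $\Gamma_j$ be the sum of the brackets in (4) over $\ell=b+1,\dots,2b$. We apply $r-1\ge\ln r$ and telescope:
$$\Gamma_j\ \ge\ \ln\frac{a_{2b}+2}{a_b+2}+\sum_{\ell=b+1}^{2b}\left(\frac{\delta_\ell\Delta}{\ell}-\ln\frac{a_\ell+2}{a_\ell-3}\right)\ \ge\ -\ln J+\sum_{\ell=b+1}^{2b}\left(\frac{\delta_\ell\Delta}{\ell}-\frac{6}{a_\ell}\right).$$
The second inequality uses $a_{2b}\ge2b/J$, $a_b\le b$ and $a_\ell\ge18$.

The last sum has $b$ terms. The term of a mature level is at least $(8J-6J)/\ell\ge J/b$. The term of a young level is at least $-6/(\ell-\Delta)\ge-7/b$. So $\Gamma_j\ge-\ln J-7$ for every phase. In a failed phase all levels are mature, and $\Gamma_j\ge J-\ln J$.

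Adding up all contributions, we get for large $J$
$$\frac1Q\sum_{i\in N}e_i\ \ge\ UJ\varphi-UJ(\ln J+7+2\log J)-U\ \ge\ UJ\varphi-5s .$$
Together with (3), this proves the lemma. ∎

#### The blocking coalition

*Proof of Theorem 2.* By Lemma 3 there are never more than $10s$ strays. So by Lemma 2 the strategy can always be carried out, and the game cannot end before all phases are closed. Let $W$ be the winning committee of the final instance. Lemma 3 also gives $\varphi\le5\log J\le J/2$, so we can fix $J/2$ successful phases.

Let $j$ be one of them. When it was closed, all voters of $S_j$ had utility at most $\ell_j$. Since then, they have appeared only in transversals. At most $10s$ transversals were picked, and each contains at most $\ell_jQ/4$ of these $sQ$ voters. So their average utility has risen by at most $5\ell_j/2$. By Markov's inequality, there is a set $S'_j\subseteq S_j$ of $sQ/2$ voters with
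$$u_i(W)\le6\ell_j\qquad\text{for all } i\in S'_j.$$
Let $S$ be the union of these sets, so that $|S|/Q=Js/4$.

Arrange each $S'_j$ in a circle and walk around it repeatedly, cutting off consecutive runs of $\ell_jQ/4$ voters. For $r=1,\dots,Js/4$, the union of the $r$-th runs of all circles is a transversal in the final pool. Each type in the pool has at least $k\ge Js/4$ candidates, so we can choose distinct candidates of these types. Let $T$ be the set of these candidates.

Then $|T|=|S|/Q$, and for large $J$ every $i\in S'_j$ has
$$u_i(T)=\frac{(Js/4)(\ell_jQ/4)}{sQ/2}=\frac{J\ell_j}{8}\ \ge\ \frac J{50}\,u_i(W)+\frac{J\ell_j}{200}\ >\ \frac J{50}\,u_i(W)+8^J. \tag{5}$$

Finally, let $k$ be any large committee size. Take the largest power of two $J$ with $2^{322J}\le k$, so that $J>\frac1{644}\log k$. By (1), the construction for this $J$ has committee size $k_0\le k$.

To each of its instances, add $k-k_0$ disjoint groups of $Q$ new voters, where each group approves only one new candidate of its own. The ratio of voters to seats is still $Q$, so EJR forces the rule to elect all new candidates. Dropping them from its list gives a sequential EJR rule for committee size $k_0$, to which the argument above applies. The sets $S$ and $T$ still satisfy $|T|=|S|/Q$ and (5) in the enlarged instance. This proves the theorem with $\gamma=1/(50\cdot644)$. ∎

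**Other limits of one-by-one selection.** Baharav, de Raaij and Totschnig (2026) show that with general additive utilities, sequential rules cannot satisfy EJR at all, even with bounded lookahead. With approval ballots they can, and Theorem 2 measures what this costs. Becker and Frank (2026) prove impossibility results for committee monotone rules. That requirement links different committee sizes, whereas our rules know $k$.

Deleting unchosen items is the standard way of proving lower bounds for the priority algorithms of Borodin, Nielsen and Rackoff (2003). The repeated halving in Step 3 resembles the lower bound for online load balancing of Azar, Naor and Rom (1995).

## 5 Conclusion

Among sequential rules that satisfy EJR, the best possible approximation to the core is $\Theta(\log k)$, and Equal Shares attains it. The lower bound also applies to sequential rules satisfying any axiom stronger than EJR. A rule that does better must give up EJR, as Phragmén's rule does, or must let its early choices depend on the candidates who remain, as PAV and local search do.

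Our constants are large, and the theorem says nothing about committees of practical size. What is the smallest $k$ for which no sequential rule satisfies the core? How does the best factor change if EJR is only required for groups of at least $(1+\varepsilon)\ell Q$ voters? Our theorem also does not cover variants of Equal Shares that are rerun with larger budgets. Finally, we have not determined the exact factor of Phragmén's rule.

## A Proof Omitted From the Main Text

*Proof of Lemma 2.* **(a)** Call a pair consisting of a pick and one of its active members *irregular* if the pick is a stray or the member is its outsider. Every type in the pool has at most $LQ$ members. By (1), there are therefore at most $k+(10s+1)LQ\le2k$ irregular pairs.

At the start of each round, and on reaching maturity, we have $|O_\ell|=M_\ell Q$. Apart from Step 3 and the closing of the phase, a voter leaves $O_\ell$ only as a result of an irregular pair. This includes Step 2, because open blocks are unsatisfied. So $M_\ell Q-2k\le|O_\ell|\le M_\ell Q$. The last claim follows from $M_\ell Q\ge B_\ell Q\ge kL^2$.

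**(b)** The average utility in $O_\ell$ starts at $x_\ell=0$ and changes in three ways.

- An irregular pair raises one utility by one and may remove that voter from $O_\ell$. This changes the average by at most $(\ell+2)/(kL^2/2)\le2/(kL)$. The total effect is at most $4/L$.
- Step 3 changes the average by at most $\ell/(kL^2)$, and occurs at most $D\le k$ times. The total effect is at most $1/L$.
- A regular pick of level $\ell$ raises the average by an amount between $(\ell Q-1)/(M_\ell Q)$ and $\ell Q/(M_\ell Q-2k)$. This equals the increase $\ell/M_\ell$ of $x_\ell$, up to a relative error of $4/L^2$. Since $x_\ell\le L$, the total error is at most $4/L$.

The average thus differs from $x_\ell$ by at most $9/L\le1$.

**(c)** We first find the $h$ voters required in Step 3. By (a), $|O_\ell|\ge h$. Start with $h$ voters of lowest utility, and pass to $h$ voters of highest utility by exchanging one voter at a time. Each exchange changes the average by at most $\ell/h$. So the first set whose average reaches that of $O_\ell$ is suitable. The remaining voters have average utility at most that of $O_\ell$.

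When a phase is closed, we have $|P_{\ell+1}|\le k$ and $sQ\le k$. So $S_j$ can be chosen, and at most $2k$ voters of $O_\ell$ are withheld from the settlement at level $\ell$. It remains to check (2). Terms $o(1)$ refer to $J\to\infty$ and are uniform in $\ell$.

*Suppose $\ell$ is young.* In Step 3, we let $M_\ell$ denote the value for the round that is ending. A round contains at most $M_\ell/(8\ell)$ regular picks of level $\ell$, each of which creates at most one guest. Each stray creates at most $b_jQ/4\le\ell Q/4$ guests of $\ell$, where $j$ is the phase of $\ell$. Each guest needs at most $\ell$ blocks. By (1), the guests together need at most
$$\frac{M_\ell}{8}+\frac{2^DU\ell^2Q}{4}\ \le\ \frac{M_\ell}{8}+\frac{2^DB_\ell}{2}\ \le\ \frac{3M_\ell}{8}$$
blocks, since $M_\ell\ge2^{D+1}B_\ell$. The set $P_\ell$ needs at most $B_\ell=o(M_\ell)$ more. So the right side of (2) is at most $(\frac38+o(1))\,\ell QM_\ell$.

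In Step 3, the set $X$ has at least $M_\ell Q/2-2k$ voters, with average utility at most $\Delta+1=o(\ell)$. In a closing, $X$ contains all but at most $2k$ voters of $O_\ell$, and $O_\ell$ has average utility at most $\Delta+1$. In both cases the left side of (2) is at least $(\frac12-o(1))\,\ell QM_\ell$. Hence (2) holds.

*Suppose $\ell$ is mature.* Then it has no guests, so $Y=P_\ell$. The right side of (2) is at most $B_\ell Q(a_\ell-2)+\ell^2Q$. By (a) and (b), the left side is at least
$$(B_\ell Q-2k)(a_\ell-1)-2k\ell\ \ge\ B_\ell Q(a_\ell-1)-4k\ell .$$
This suffices, because each of $4k\ell$ and $\ell^2Q$ is at most $B_\ell Q/2$.

**(d)** By (a) and (b), and since $k\ge Q$,
$$\sum_{i\in O_\ell}(\ell-u_i)\ \ge\ \frac{kL^2}{2}\,(a_\ell-1)\ \ge\ \ell^2Q .$$
So at least $\ell Q$ voters of $O_\ell$ have $u_i<\ell$, and any $\ell Q$ of them form an open block. ∎
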